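# $d+2$ Samples per Batch: Protecting a VC Class by Minimizing Test Power

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair representations can be trained without an adversary by lowering the power of a two-sample test between sensitive groups. We determine when the population power at a *fixed* batch size controls the demographic parity gap of every classifier in a given class, at all scales and for all distributions. For two equally sampled groups, and under a standard measurability condition, this is possible exactly when the class has finite VC dimension $d$. An explicit test on $d+2$ points then has excess power at least a level-dependent multiple of $(\Delta/2)^{2d+2}$, where $\Delta$ is the largest gap. No test on $d+1$ points suffices for linear classifiers on $\mathbb R^d$. For batch size $m\ge d+2$ and gaps of at least $\varepsilon$, with $m\varepsilon^2/d\le 1/200$, the best worst-case excess power is $(m\varepsilon^2/d)^{\Theta(d)}$. Finally, suppose the test must keep its level whenever the class is fair, even if the groups differ. Using recent results on proper sample compression, we show that the worst-case batch size on countable domains then rises to $2^{\Theta(d)}$.

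## 1 INTRODUCTION

A learned representation is often reused by people who had no part in training it. If their decisions are to treat two demographic groups alike, the representation must ensure this for every classifier they might choose. Fair representation learning pursues this goal (Zemel et al., 2013), commonly by training the encoder against an adversary that searches for the least fair classifier (Edwards and Storkey, 2016; Madras et al., 2018).

Deka and Sutherland (2023) proposed to remove the adversary and minimize the power of a two-sample test, estimated on minibatches. Their aim is that no downstream use should reveal the group. Their objective inspects a finite grid of kernels, and they show that its central ratio has no unbiased estimator. The *exact* power of a test on $m$ points, however, always has one: run the test on a minibatch. This suggests a basic question. Is there one test, with one batch size, whose power is close to its level only when every downstream classifier is nearly fair?

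Uniform convergence does not answer this question. It detects a gap $\varepsilon$ with about $d/\varepsilon^2$ points, so the batch must grow as training makes the representation fairer. A characteristic kernel does not answer it either, since a very small kernel distance is compatible with perfect separation by a threshold.

We show that the answer is yes for every VC class, and that the worst-case batch size is exactly $d+2$. The test fits no classifier. It uses only the fact that any $d+1$ points have a labeling which the class cannot produce. We also find how strong the resulting signal can be at larger batch sizes, up to constants in the exponent.

Like the method of Deka and Sutherland, our test may penalize differences between groups that no classifier in the class can see. We show that avoiding such penalties can require exponentially larger batches.

Section 2 sets up the problem and Section 3 constructs the tests. Section 4 discusses earlier work, and Section 5 gives the impossibility results. Longer proofs are in the appendices.

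## 2 PRELIMINARIES

Let $\mathbb P$ and $\mathbb Q$ be the distributions of the representation in the two groups, on a measurable space $\mathcal Z$. They are arbitrary, so our guarantees place no condition on the encoder. Write
$$\mu=\tfrac12(\mathbb P+\mathbb Q),\qquad \nu=\tfrac12(\mathbb P-\mathbb Q),\qquad \nu(h)=\int h\,\mathrm d\nu .$$
Then $|\nu|\le\mu$, and the total mass of $|\nu|$ is the total variation distance $\mathrm{TV}(\mathbb P,\mathbb Q)$. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

### 2.1 DEMOGRAPHIC PARITY GAP

Let $\mathcal F$ be a nonempty class of measurable classifiers $f:\mathcal Z\to\{\pm1\}$. Its largest demographic parity gap is
$$\Delta=\Delta_{\mathcal F}(\mathbb P,\mathbb Q)=\sup_{f\in\mathcal F}|\mathbb P(f=1)-\mathbb Q(f=1)|=\sup_{f\in\mathcal F}|\nu(f)| .$$
Its VC dimension is the largest size of a set on which it realizes all sign patterns.

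We assume throughout that $\mathcal F$ has a countable subclass such that each member of $\mathcal F$ is a pointwise limit of a sequence from that subclass. The subclass has the same gap and the same patterns on finite sets. We may therefore treat $\mathcal F$ as countable.

**LINEAR CLASSIFIERS** For $d\ge1$, write $z\in\mathbb R^d$ as $(u,y)\in\mathbb R^{d-1}\times\mathbb R$, and put $\bar u=(1,u)$. Let $\mathrm{Lin}_d$ consist of the classifiers $f_w$, $w\in\mathbb R^d$, with $f_w(z)=1$ exactly when $y>w\cdot\bar u$. Rational $w$ give the countable subclass. Every open or closed halfspace is obtained from these by complements and pointwise limits. So $\Delta_{\mathrm{Lin}_d}$ is the largest gap over *all* halfspaces.

This class has VC dimension at most $d$. Indeed, for any $d+1$ points there is a vector $v\ne0$ with $\sum_i v_i\bar u_i=0$ and $\sum_i v_iy_i\le0$. Some $v_i$ is positive, because $\sum_iv_i=0$. If $f_w$ were $+1$ exactly where $v_i>0$, we would have $\sum_i v_i(y_i-w\cdot\bar u_i)>0$, a contradiction.

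### 2.2 TESTS AS MINIBATCH LOSSES

A *batch* of size $m$ consists of independent pairs $(Z_i,S_i)$. Here $S_i$ is a uniform sign, and $Z_i$ is drawn from $\mathbb P$ if $S_i=1$ and from $\mathbb Q$ otherwise. Thus $Z_i\sim\mu$ and $\mathbb E[S_ih(Z_i)]=\nu(h)$.

A *loss of order $m$* is a measurable function $\ell$ of such a batch, with values in $[-1,1]$. We write $L(\mathbb P,\mathbb Q)=\mathbb E\,\ell$. Internal randomization is allowed, since it can be averaged out. The loss is *valid* if $L(\mathbb P,\mathbb P)\le0$ for every $\mathbb P$.

Valid losses are equivalent to tests of $\mathbb P=\mathbb Q$. A test $\varphi$ of level $\alpha\in(0,1)$ gives the valid loss $\varphi-\alpha$, whose mean is the *excess power*. Conversely, a valid loss gives the level-$\alpha$ test that rejects with probability
$$\alpha+\min(\alpha,1-\alpha)\,\ell. \tag{1}$$

A valid loss *protects* $\mathcal F$ if $\inf\{L:\Delta\ge\varepsilon\}>0$ for every $\varepsilon>0$. This is what is needed for a vanishing objective to force a vanishing gap. The best possible *signal* is
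$$\sigma_{\mathcal F}(m,\varepsilon)=\sup_{\ell\text{ valid of order }m}\ \inf_{\Delta_{\mathcal F}(\mathbb P,\mathbb Q)\ge\varepsilon}L(\mathbb P,\mathbb Q),$$
where an empty infimum equals $1$.

**FIXED GROUP SIZES** A loss of order $m$ can be evaluated from $m$ points of each group, by drawing the signs ourselves. Conversely, a test using $n$ points per group gives a loss of order $2n$ that returns zero on unbalanced batches. Its mean is $\binom{2n}{n}4^{-n}$ times the excess power. The total batch sizes needed in the two designs therefore agree within a factor of two. Our exact counts refer to random signs.

## 3 LEARNING FAIR REPRESENTATIONS FROM SMALL BATCHES

Suppose we build a function $h:\mathcal Z\to\{\pm1\}$ from the first $k$ points of a batch and from independent randomness. Two more points then give a loss of order $k+2$:
$$\ell=S_{k+1}h(Z_{k+1})\,S_{k+2}h(Z_{k+2}),\qquad L=\mathbb E\big[\nu(h)^2\big]. \tag{2}$$
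We have $0\le L\le \mathrm{TV}^2$, so this loss is valid. The difficulty is to choose $h$ so that it detects an arbitrarily small gap of an unknown $f$, with $k$ fixed.

### 3.1 A TEST BUILT FROM MISSING PATTERNS

Let $\mathcal F$ have VC dimension at most $d$. For $z\in\mathcal Z^{d+1}$, let $\tau(z)\in\{\pm1\}^{d+1}$ be the lexicographically first pattern that is not of the form $(f(z_1),\dots,f(z_{d+1}))$ with $f\in\mathcal F$. Such a pattern exists, including when points repeat. The map $\tau$ is measurable because $\mathcal F$ is countable.

For a nonempty $J\subseteq\{1,\dots,d+1\}$, put $\tau_J=\prod_{j\in J}\tau_j$. For $a\in\mathcal Z^d$ and $i=\min J$, define
$$h_{J,a}(x)=\tau_J(a_1,\dots,a_{i-1},x,a_i,\dots,a_d).$$
The *missing-pattern loss* is (2) with $k=d$ and $h=h_{J,(Z_1,\dots,Z_d)}$, where $J$ is a uniformly random nonempty subset.

**Theorem 1.** *If $\mathcal F$ has VC dimension at most $d$, the missing-pattern loss has order $d+2$ and satisfies, for all $\mathbb P$ and $\mathbb Q$,*
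$$\left(\frac{\Delta}{2}\right)^{2d+2}\le L\le \mathrm{TV}(\mathbb P,\mathbb Q)^2 .$$

*Proof.* The upper bound follows from (2). For the lower bound, fix $f\in\mathcal F$. For every $z$, some coordinate has $f(z_i)=-\tau_i(z)$. Hence $\prod_i\big(f(z_i)+\tau_i(z)\big)=0$, which expands to
$$\prod_{i=1}^{d+1}f(z_i)=-\sum_{J\neq\emptyset}\tau_J(z)\prod_{i\notin J}f(z_i). \tag{3}$$
Integrate (3) against the signed measure $\nu^{\otimes(d+1)}$. The left side becomes $\nu(f)^{d+1}$.

In the term indexed by $J$, integrate coordinate $\min J$ first, and call the remaining coordinates $a$. The factor $\prod_{i\notin J}f(z_i)$ does not involve that coordinate and has modulus one. So the inner integral has modulus $|\nu(h_{J,a})|$. Using $|\nu|\le\mu$ in the remaining coordinates, and then Cauchy–Schwarz,
$$|\nu(f)|^{d+1}\le\sum_{J\ne\emptyset}\int|\nu(h_{J,a})|\,\mathrm d\mu^{\otimes d}(a)\le 2^{d+1}\sqrt L .$$
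Taking the supremum over $f$ finishes the proof. $\square$

The corresponding test (1) has size exactly $\alpha$. Its power is never below $\alpha$, and it is strictly larger whenever some classifier in $\mathcal F$ is unfair. The proof does not need any single $h_{J,a}$ to approximate $f$.

### 3.2 A SHARPER TEST FOR LINEAR CLASSIFIERS

For linear classifiers we can take $h$ to be the solution of a linear program on $d$ randomly labeled points. This improves both sides of Theorem 1.

**Proposition 2.** *For $\mathrm{Lin}_d$ there is a loss of order $d+2$ such that $(\Delta/49)^{d+2}\le L\le\Delta^2$ for all $\mathbb P$ and $\mathbb Q$ on $\mathbb R^d$.*

The proof is in Appendix A. Section 5 shows that the order and the exponent $d+2$ are both optimal.

### 3.3 USING LARGER BATCHES

With more points we can also learn a classifier, even when the batch is far too small for uniform convergence. We guess the labels that an unfair classifier gives to a few points, and optimize only among classifiers consistent with that guess. Averaging the resulting loss with the missing-pattern loss gives the following bound, proved in Appendix B.

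**Theorem 3.** *Let $d\ge1$, let $m\ge d+2$, and let $\mathcal F$ have VC dimension at most $d$. There is a valid loss of order $m$ such that, for all $\mathbb P$ and $\mathbb Q$,*
$$L\ge\Big(c\,\min\{1,\ m\Delta^2/d\}\Big)^{6d}.$$

This loss is not tuned to a particular gap.

### 3.4 TRAINING AN ENCODER

These losses can be added to any task loss. By Theorem 1, an encoder whose population missing-pattern loss is at most $\delta$ has gap at most $2\delta^{1/(2d+2)}$ for every classifier in $\mathcal F$, whatever task that classifier is later trained for.

**EQUALIZED ODDS** Applying the loss to the two groups within each target class controls the equalized odds gaps in the same way.

**REAL-VALUED SCORES** Let $\mathcal G$ be a countable class of measurable $[0,1]$-valued scores. Suppose that, for each $t$, the sets $\{g>t\}$ have VC dimension at most $d$, and let $\Delta_t$ be their gap. Draw $t$ uniformly from $[0,1]$ and use the missing-pattern loss for these sets. Since $|\mathbb Pg-\mathbb Qg|\le\int_0^1\Delta_t\,\mathrm dt$, Jensen's inequality gives Theorem 1 with $\Delta=\sup_g|\mathbb Pg-\mathbb Qg|$.

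**GRADIENTS** The losses are discontinuous, but noise makes their means differentiable. Take $Z_i=\phi_\omega(X_i)+\gamma N_i$, with $\gamma>0$ and $N_i$ standard Gaussian. Suppose $\phi_\omega$ is continuously differentiable in $\omega$ with uniformly bounded Jacobian. Differentiating the Gaussian density shows that $\gamma^{-1}\ell\sum_i(\partial_\omega\phi_\omega(X_i))^\top N_i$ is unbiased for $\nabla_\omega L$.

## 4 RELATED WORK

The use of test power as a fairness objective is due to Deka and Sutherland (2023), building on the maximum mean discrepancy (MMD) of Gretton et al. (2012). Other methods certify fairness against all downstream classifiers by smoothing or restricting the encoder (Gitiaux and Rangwala, 2021; Jovanović et al., 2023). We restrict the downstream class and leave the encoder free.

Bellemare et al. (2017) argued for divergences with unbiased minibatch gradients. Bińkowski et al. (2018) showed that integral probability metrics, such as $\Delta$, have no unbiased estimator. Our results concern which quantities that *do* have one can control $\Delta$.

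The closest classical result is that of Lehmann (1951), who obtained an unbiased two-sample test on the line from a Cramér–von Mises functional. Kim et al. (2020) extend that functional to $\mathbb R^d$ by averaging over projections. Theorem 4 below shows that a valid bounded statistic cannot control the halfspace gap uniformly unless its order grows with $d$. Bun et al. (2026) study distribution testing against a class of distinguishers at constant confidence, where the sample size grows as the gap shrinks.

The best general route available from earlier results is, to our knowledge, sample compression (Littlestone and Warmuth, 1986). Subject to measurability, a scheme of size $k$ gives a protecting loss of order $k+2$, by the argument in Appendix D.1. Moran and Yehudayoff (2016) obtained $k=2^{O(d)}$, and Cai et al. (2026) obtained $k=O(d^2\log^2d)$. Hanneke and Shaeiri (2026, Section 1) report later improvements to $O(d^2)$, with the conjectured $O(d)$ still open. Theorem 1 reaches the exact order $d+2$ without compression. Our Theorem 7 does rely on compression, through the upper bound of Chernikov (2026) and the construction of Hanneke and Shaeiri (2026).

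Several of our tools are borrowed. Identity (3) is the degree reduction used in algebraic proofs of Sauer's lemma (Gurvits, 1997; Smolensky, 1997). Our step is to let the missing pattern vary with the sample and integrate against a signed product measure. Appendix A uses the sampling lemma for linear programs (Gärtner and Welzl, 2001), and Appendix B uses a form of classifier two-sample test (Lopez-Paz and Oquab, 2017). Appendix C uses Hunt–Stein averaging (Lehmann and Romano, 2005) and the $\chi^2$ mixture method (Ingster and Suslina, 2003).

## 5 OPTIMALITY

The following limits apply to all losses, however they are computed. In particular, they cover tests that learn a kernel or train an adversary within the batch.

**BATCH SIZE** The next result is proved in Appendix C.

**Theorem 4.** *(a) If $\mathcal F$ has infinite VC dimension, then $\sigma_{\mathcal F}(m,1)=0$ for every $m$.*

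*(b) For all $d,m\ge1$ and $\varepsilon\in(0,1]$,*
$$\sigma_{\mathrm{Lin}_d}(m,\varepsilon)\le2\binom{m}{d+2}\varepsilon^{d+2}.$$
*In particular, the signal is zero when $m\le d+1$, even for $\varepsilon=1$.*

Together with Theorem 1 and Proposition 2, this answers the question of Section 1.

**Corollary 5.** *A class is protected by a loss of some finite order if and only if its VC dimension is finite. For $d\ge1$, the least order that suffices for all classes of VC dimension at most $d$ is exactly $d+2$. This is also the least order for $\mathrm{Lin}_d$, and*
$$(\varepsilon/49)^{d+2}\le\sigma_{\mathrm{Lin}_d}(d+2,\varepsilon)\le2\varepsilon^{d+2}\qquad(0<\varepsilon\le1).$$

For example, a sum of squared MMDs over finitely many bounded kernels is a multiple of the mean of a valid loss of order two. It therefore cannot protect even thresholds on the line.

**STRENGTH OF THE SIGNAL** The exponent in Theorem 3 must be proportional to $d$, as we show in Appendix C.3.

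**Theorem 6.** *For $d\ge1$, $m\ge d+2$ and $\varepsilon\in(0,1]$, there is a finite class of VC dimension at most $d$ with*
$$\sigma_{\mathcal F}(m,\varepsilon)\le(120\,m\varepsilon^2/d)^{d/4}.$$

Combining this with Theorem 3, whenever $m\ge d+2$ and $m\varepsilon^2/d\le1/200$,
$$\inf_{\mathrm{VC}(\mathcal F)\le d}\sigma_{\mathcal F}(m,\varepsilon)=\left(\frac{m\varepsilon^2}{d}\right)^{\Theta(d)},$$
with absolute constants in the exponent.

**PENALIZING ONLY WHAT THE CLASS CAN SEE** A valid loss may be positive on a representation for which every classifier in $\mathcal F$ is already fair. Call a loss *$\mathcal F$-valid* if $L\le0$ whenever $\Delta_{\mathcal F}=0$. Such losses correspond to tests whose null hypothesis is demographic parity for $\mathcal F$. The loss of Proposition 2 is of this kind. For general classes, this requirement is exponentially more expensive.

**Theorem 7.** *(a) Every class of VC dimension at most $d$, $d\ge1$, on a countable domain has a loss of order at most $2^{Cd}$ satisfying*
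$$(\Delta/2)^{2^{Cd}}\le L\le\Delta^2 .$$

*(b) For every sufficiently large $d$, there are a countable class $\mathcal F$ of VC dimension at most $d$ on a countable domain, and an $\varepsilon>0$, with the following property. Every $\mathcal F$-valid loss of order at most $2^{cd}$ has $\inf\{L:\Delta\ge\varepsilon\}\le0$.*

The proof is in Appendix D. The gap $\varepsilon$ in part (b) is doubly exponentially small in $d$, so the result concerns protection at all scales. The same class is protected with $d+2$ points if the null hypothesis is $\mathbb P=\mathbb Q$.

## 6 CONCLUSION

Driving the power of one fixed test down to its level can enforce demographic parity for an entire VC class, and $d+2$ points per batch are necessary and sufficient in the worst case. The choice of null hypothesis matters. Testing equality of the two distributions asks more of the representation than testing parity, but it can be done with exponentially smaller batches.

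Our guarantees concern population objectives. They do not address optimization or task accuracy, and Theorem 6 shows that the worst-case signal of any small-batch method is very weak. We also leave one constant open. At a fixed batch size the optimal exponent of $\varepsilon$ is $d+2$ for linear classifiers, but for the worst VC class we only place it between $d+2$ and $2d+2$.

## A The guarantee for linear classifiers

We prove Proposition 2. To handle distributions that put mass on hyperplanes, we work in the ordered field $\mathbb K=\mathbb R(\eta)$. A rational function is positive in $\mathbb K$ if it is positive for all small real $\eta>0$.

**The loss.** For a finite list $B$ of labeled points $((u,y),b)$, let $w(B)$ be the lexicographically least $w\in\mathbb K^d$ such that
$$|w_j|\le1/\eta\ \text{ for all }j,\qquad b\,(y-w\cdot\bar u)\ge\eta\ \text{ for all }((u,y),b)\in B .$$
A nonempty bounded polytope has a least point, which is a vertex. If the constraints are infeasible, put $w(B)=0$.

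Let $h_B(z)=1$ exactly when $y>w(B)\cdot\bar u$ in $\mathbb K$. This value is determined by the signs of finitely many real polynomials in the coordinates of $B$ and $z$, so it is Borel. Letting $\eta\downarrow0$ shows that $h_B$ is a pointwise limit of members of $\mathrm{Lin}_d$. Hence $|\nu(h_B)|\le\Delta$.

Use (2) with $h=h_B$, where $B$ consists of $Z_1,\dots,Z_d$ with independent uniform labels. Then $L\le\Delta^2$.

**Small bases.** Every feasible list $B$ has a sublist of at most $d$ points with the same solution. To see this, consider the convex set of points of the box that precede $w(B)$, together with the halfspaces defined by $B$. Their intersection is empty. Helly's theorem holds over any ordered field, so at most $d+1$ of these sets already have empty intersection. The first set must be among them, since $B$ is feasible. The others give the sublist, which we call a basis. Every list between a basis and $B$ also has solution $w(B)$.

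**The lower bound.** Fix $f\in\mathrm{Lin}_d$ with $\varepsilon=|\nu(f)|>0$. Every finite list labeled by $f$ is feasible: raising the intercept of $f$ slightly makes all margins positive real numbers.

Take $n+1$ independent points from $\mu$, labeled by $f$. A point misclassified by the solution for the other $n$ belongs to every basis, so there are at most $d$ such points. By exchangeability, a list $B$ of $n$ points satisfies
$$\mathbb E\,\mu(h_B\ne f)\le d/(n+1).$$

Call $h$ *good* if $\mu(h\ne f)\le\varepsilon/4$. A good $h$ has $|\nu(h)|\ge\varepsilon-2\mu(h\ne f)\ge\varepsilon/2$. For $n=\lceil8d/\varepsilon\rceil$, Markov's inequality shows that $h_B$ is good with probability at least $1/2$.

The classifier $h_B$ is also produced by one of the $\binom nd\le(9e/\varepsilon)^d$ sublists of size $d$. By a union bound, $d$ independent points labeled by $f$ produce a good classifier with probability at least $\frac12(\varepsilon/9e)^d$. Uniform labels agree with $f$ with probability $2^{-d}$. Therefore
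$$L\ge\frac{\varepsilon^2}{8}\Big(\frac{\varepsilon}{18e}\Big)^d\ge\Big(\frac\varepsilon{49}\Big)^{d+2}.$$
Take the supremum over $f$. $\square$

## B The guarantee for larger batches

We prove Theorem 3. We use three standard facts about a countable class of VC dimension at most $d$ and a fixed member $f^*$.

1. On $k\ge d$ points, the class has at most $(ek/d)^d$ patterns (Sauer's lemma).
2. There is an absolute $C_1\ge1$ with the following property. For $k\ge2d$ independent points from $\mu$, with probability at least $3/4$, every $f$ that agrees with $f^*$ on them satisfies $\mu(f\ne f^*)\le C_1(d/k)\log_2(k/d)$ (Blumer et al., 1989).
3. Let $\hat\nu(f)=\frac1n\sum_{i=1}^nS_if(Z_i)$, and let $D_\rho$ be the supremum of $|(\hat\nu-\nu)(f-f^*)|$ over all $f$ with $\mu(f\ne f^*)\le\rho$. For $\rho\in(0,1]$,
$$\mathbb ED_\rho\le C\left(\sqrt{\frac{\rho\,d\log(e/\rho)}{n}}+\frac{d\log(e/\rho)}{n}\right).$$
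This is Corollary 5.1 of Chernozhukov et al. (2014) with the covering bound of Haussler (1995).

**The loss.** Let $\ell_0$ be the missing-pattern loss. We use $\ell=(\ell_0+\ell_1)/2$, with $\ell_1$ defined as follows. If $m=3$, put $n=0$ and $\ell_1=0$. Otherwise, let $n$ be the largest odd integer with $4n\le m$, so that $m<12n$. Form four disjoint folds of size $n$.

- Draw $j\ge1$ with probability $2^{-j}$, and draw a uniform sign $\xi$. If $k=d2^j$ exceeds $n$, return $0$.
- Choose uniformly one of the patterns of $\mathcal F$ on the first $k$ points of fold one.
- Among classifiers with this pattern, let $h$ maximize $\xi\hat\nu(h)$ on fold two. Break ties by a fixed enumeration.
- Return the product, over folds three and four, of the signs of $\sum_iS_ih(Z_i)$.

Let $b_n(x)$ be the expected sign of a sum of $n$ independent signs with mean $x$. Then
$$L_1=\mathbb E\big[\mathbf 1_{\{k\le n\}}\,b_n(\nu(h))^2\big].$$
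This is nonnegative and vanishes when $\mathbb P=\mathbb Q$, so $\ell$ is valid.

For $n=2r+1$, the function $b_n$ is odd and $b_n'(x)=n\binom{2r}{r}4^{-r}(1-x^2)^r$. We have $\binom{2r}r4^{-r}\ge(2n)^{-1/2}$, and $(1-x^2)^r\ge1/2$ for $x^2\le1/n$. Hence
$$|b_n(x)|\ge\tfrac13\min(1,\sqrt n\,|x|). \tag{4}$$

**Choosing a scale.** Suppose $\varepsilon=\Delta>0$. Put $\lambda=\min(1,m\varepsilon^2/d)$, and fix $f^*$ with $|\nu(f^*)|\ge3\varepsilon/4$.

For any $j\ge1$ with $d2^j\le n$, let $\rho_j=\min(1,C_1j2^{-j})$. Then $\log(e/\rho_j)\le2j$ and $d/n\le2^{-j}$. Fact 3 gives
$$\mathbb ED_{\rho_j}\le Cj2^{-j/2}\sqrt{d/n}\le C_2\,2^{-j/4}\sqrt{d/m} \tag{5}$$
for an absolute constant $C_2$. Set $A=\max\{2,(16C_2)^4\}$. From now on, fix $j\ge1$ with
$$A\lambda^{-2}\le2^j<2A\lambda^{-2}.$$

**Case $d2^j>n$.** Here $m<12d2^j<24Ad\lambda^{-2}$, so $\varepsilon^2\ge d\lambda/m\ge\lambda^3/(24A)$. Theorem 1 gives $L_0\ge(c\lambda)^{3d+3}$.

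**Case $d2^j\le n$.** By (5), $\mathbb ED_{\rho_j}\le\varepsilon/16$. So on fold two, $D_{\rho_j}\le\varepsilon/4$ with probability at least $3/4$. Independently, the event in Fact 2 holds on fold one with probability at least $3/4$.

Given both folds, the procedure chooses this $j$, the sign of $\nu(f^*)$, and the pattern of $f^*$ with probability at least $2^{-j-1}(e2^j)^{-d}$. When all these events occur, $\mu(h\ne f^*)\le\rho_j$ and $\xi\hat\nu(h-f^*)\ge0$. Consequently
$$\xi\nu(h)\ge\xi\nu(f^*)-D_{\rho_j}\ge\varepsilon/2 .$$
By (4),
$$L_1\ge\tfrac14(e2^j)^{-(d+1)}\cdot\tfrac19\min(1,n\varepsilon^2/4)\ge(c\lambda)^{2d+3}.$$

Both $L_0$ and $L_1$ are nonnegative, and $d\ge1$. In either case $L\ge(c\lambda)^{6d}$. $\square$

## C Non-existence of better tests

Each proof averages over random pairs of distributions. Suppose a mixture of pairs with $\Delta\ge\varepsilon$ and a mixture of pairs with $\mathbb P=\mathbb Q$ give batch laws at total variation distance $\delta$. Then every valid loss has average at most $2\delta$ over the first mixture, so $\sigma_{\mathcal F}(m,\varepsilon)\le2\delta$. The zero loss shows that the signal is always nonnegative.

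### C.1 Infinite VC dimension

Split a shattered set of $2N$ points uniformly at random into two halves. Let $\mathbb P$ and $\mathbb Q$ be uniform on the two halves, so that $\Delta=1$. Under the null, let both be uniform on the whole set.

In either case, given the signs, the batch contains a repeated point with probability at most $m^2/N$. Given the signs and no repetition, its points form a uniform tuple of distinct points. Letting $N\to\infty$ proves Theorem 4(a). $\square$

### C.2 Linear classifiers

**A separable family.** Fix $R>0$ and draw the coordinates of $\theta=(\xi,r,w)$ independently. Here $\xi$ is a uniform sign, $\log r$ is uniform on $[-R,R]$, and $w$ is uniform on $[-e^{2R},e^{2R}]^d$.

Let $U$ be uniform on $[0,1]^{d-1}$, and let $E$ be independent and uniform on $(0,1)$. Define $\mathbb P_\theta$ and $\mathbb Q_\theta$ as the laws of
$$(U,\ w\cdot\bar U+r\xi E)\qquad\text{and}\qquad(U,\ w\cdot\bar U-r\xi E).$$
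The classifier $f_w$ has gap $1$. For the null pair, let both distributions be $\mu_\theta=(\mathbb P_\theta+\mathbb Q_\theta)/2$.

**Batches of size $d+1$.** We show that the total variation distance between the two mixture laws tends to zero as $R\to\infty$.

Let $A$ be the $(d+1)\times d$ matrix with rows $\bar U_i$. In both experiments the vector of last coordinates has the form
$$Y=rV+Aw .$$
Under the alternative, $V_i=\xi S_iE_i$. Under the null, $V_i=S_i'E_i$ for independent uniform signs $S_i'$. In both experiments, given $(A,S)$, the vector $V$ has a density and the same law as $-V$. Also, $(A,S,V)$ is independent of $(r,w)$, and its law does not depend on $R$.

Almost surely $A$ has rank $d$. Let $v$ be the unit normal to its range whose first nonzero coordinate is positive. Write $V=\beta v+A\zeta$. Given $(A,S)$, the scalar $\beta$ is almost surely nonzero and has a uniform sign. Now
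$$Y=\operatorname{sign}(\beta)\,r|\beta|\,v+A(w+r\zeta).$$
Condition on $(A,S,V)$. Translating first $w$ and then $\log r$ shows that the laws of $(r|\beta|,\,w+r\zeta)$ and $(r,w)$ are at total variation distance at most
$$\frac{\|\zeta\|_1}{2e^{R}}+\frac{\big|\log|\beta|\big|}{2R}.$$
This tends to zero. By bounded convergence, in each experiment the law of $(A,S,Y)$ is within $o(1)$ of the law of $(A,S,\xi'rv+Aw)$, where $\xi'$ is an independent uniform sign. The latter law is the same in both experiments. This proves the claim, and marginalizing gives it for smaller batches.

**General batches.** Replace each distribution $\mathbb D$ above by $(1-\varepsilon)\delta_0+\varepsilon\mathbb D$. The alternative pairs now have gap $\varepsilon$.

Condition on the set $I$ of positions drawn from the second component. It has the same law in both experiments and is independent of $\theta$ and the signs. If $|I|\le d+1$, the conditional batch laws are within $o(1)$. Moreover,
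$$\Pr(|I|\ge d+2)\le\binom m{d+2}\varepsilon^{d+2}.$$
Letting $R\to\infty$ proves Theorem 4(b). $\square$

### C.3 The size of the signal

Put $\lambda=m\varepsilon^2/d\ge\varepsilon^2$. Theorem 6 is trivial if $\lambda>1/4$. Otherwise, Bertrand's postulate gives a prime $q$ with $\frac12\lambda^{-1/2}\le q\le\lambda^{-1/2}$. In particular, $\varepsilon q\le1$ and $\lambda q\le1$.

On $\mathcal Z=\mathbb F_q^d$, take the classifiers whose positive sets are $H_a=\{z:a\cdot z=1\}$ for $a\ne0$. Every shattered set is linearly independent. Indeed, suppose $\sum_ic_iz_i=0$ with $c_1\ne0$. The all-positive pattern forces $\sum_ic_i=0$. Then any $H_a$ containing the other points also contains $z_1$. So the VC dimension is at most $d$.

Let $\mu$ be uniform on $\mathcal Z$, and set
$$g_a=\varepsilon q\,(\mathbf 1_{H_a}-1/q),\qquad\mathbb P_a=(1+g_a)\mu,\qquad\mathbb Q_a=(1-g_a)\mu .$$
These are probability measures, since $|g_a|\le1$ and $\mu(g_a)=0$. The gap on $H_a$ is $2\varepsilon(1-1/q)\ge\varepsilon$.

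We have $\mu(g_a^2)\le\varepsilon^2q$. For $a\ne b$, the set $H_a\cap H_b$ has mass $q^{-2}$ or $0$, so $\mu(g_ag_b)\in\{0,-\varepsilon^2\}$. One observation has likelihood ratio $1+sg_a(z)$ against the null pair $(\mu,\mu)$. The uniform mixture over $a$ therefore satisfies
$$\chi^2=\mathbb E_{a,b}\big(1+\mu(g_ag_b)\big)^m-1\le\frac{e^{m\varepsilon^2q}}{q^d-1}\le2(e/q)^d .$$
Twice the total variation distance is at most $\sqrt{\chi^2}$. Hence
$$\sigma_{\mathcal F}(m,\varepsilon)\le\sqrt2\,(4e^2\lambda)^{d/4}\le(120\lambda)^{d/4}. \qquad\square$$

## D Batch size when the null hypothesis is parity

### D.1 Exponentially many points suffice

We use Theorem 1.2 of Chernikov (2026), in the following form.

> For a nonempty class of VC dimension at most $d$, there are a positive integer $r=2^{O(d)}$, a set of at most $2^r$ tags, and a reconstruction map. The map sends a realizable labeled set of at most $r$ points, together with a tag, to a member of the class. Every finite realizable sample has a subset of at most $r$ points and a tag whose reconstruction agrees with the whole sample.

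Choose $j\in\{0,\dots,r\}$, labels for $Z_1,\dots,Z_j$, and a tag, all uniformly. Let $h$ be the reconstruction, or a fixed member of $\mathcal F$ if the labeled points are not realizable. Use (2) with $k=r$. The domain is countable, so this loss is measurable. Since $h\in\mathcal F$, we have $L\le\Delta^2$.

Fix $f$ with $\varepsilon=|\nu(f)|>0$. As in Appendix A, call $h$ good if $\mu(h\ne f)\le\varepsilon/4$, which implies $|\nu(h)|\ge\varepsilon/2$. Draw $n=\lceil(40r/\varepsilon)^2\rceil$ independent points from $\mu$ and label them by $f$.

There are at most $(4n)^r$ pairs consisting of a tag and a set of at most $r$ indices. For each pair, the probability that its reconstruction is not good, yet agrees with $f$ on the remaining points, is at most
$$e^{-\varepsilon(n-r)/4}\le e^{-5r\sqrt n}.$$
These probabilities sum to at most $1/2$. Some reconstruction always agrees with the whole sample, so some reconstruction is good with probability at least $1/2$.

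It follows that, for some fixed size $j$ and fixed tag, $j$ independent points labeled by $f$ give a good reconstruction with probability at least $\frac12(4n)^{-r}$. Our loss chooses that size, that tag and the correct labels with probability at least $8^{-r}$. Thus
$$L\ge\frac{\varepsilon^2}{8}(32n)^{-r}\ge(\varepsilon/2)^{Cr\log(2r)} .$$
Taking the supremum over $f$ proves Theorem 7(a). $\square$

### D.2 Exponentially many points are needed

We use the construction of Hanneke and Shaeiri (2026): their Lemmas 4 and 5, and the VC bound of their Section 2.2.

> There is an absolute constant $C_0$ with the following property. For all sufficiently large $k$ and all $q\ge2$, there are a finite set $\mathcal X_q$ and a class $\mathcal H_q\subseteq\{0,1\}^{\mathcal X_q}$ of VC dimension at most $C_0\log_2k$. There are also a random list $(x_1,\dots,x_s)$ in $\mathcal X_q$, with $s=(4^k-1)/3$, and a jointly distributed target $h^*\in\mathcal H_q$, such that:
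>
> (i) $h^*$ is zero on the list, and every other member of $\mathcal H_q$ equals one at exactly one position;
>
> (ii) from the entries at any fixed set of fewer than $k$ positions, no rule guesses $h^*$ with probability above $\delta_q=2^{k-1}/q$.

This says that the target is hard to *name*. We make its *presence* hard to detect by deleting a random half of the class. Take $k=\lfloor2^{(d-1)/C_0}\rfloor$ and $\varepsilon=1/s$. It suffices to treat losses of order $m=k-1$, since a loss may ignore points and $k-1\ge2^{cd}$ for large $d$.

**The distributions.** Add two points $a_q,b_q$ to $\mathcal X_q$. Extend each $h\in\mathcal H_q$ by $h(a_q)=1$ and $h(b_q)=0$. Let $\mathbb P$ be uniform on the positions of the list, and let $\mathbb Q$ put mass $1/s$ on $a_q$ and the rest on $b_q$. By (i), the target has gap $1/s$, and every other member of $\mathcal H_q$ has gap exactly zero.

Let $W$ be a batch of size $m$ from this random pair. Its signs, its sampled positions and its draws from $\mathbb Q$ can be generated independently of the list and target. Given these, $W$ depends on fewer than $k$ fixed entries. Writing $p_h(W)=\Pr(h^*=h\mid W)$, property (ii) gives
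$$\mathbb E\max_hp_h(W)\le\delta_q .$$

**The class.** Give the members of $\mathcal H_q$ independent uniform signs $\xi_h$. By Cauchy–Schwarz and Jensen's inequality,
$$\mathbb E_\xi\,\mathbb E_W\Big|\sum_h\xi_hp_h(W)\Big|\le\mathbb E_W\Big(\sum_hp_h(W)^2\Big)^{1/2}\le\sqrt{\delta_q}.$$
We can therefore fix signs for which
$$\mathbb E\,\big|\mathbb E[\xi_{h^*}\mid W]\big|\le\sqrt{\delta_q}. \tag{6}$$
Keep only the classifiers with $\xi_h=1$.

Do this for every $q\ge2$, on disjoint copies of the enlarged domains, which we call blocks. Extend each retained classifier by zero outside its own block. Let $\mathcal F$ be the union of these classes, with the label $0$ renamed $-1$.

A shattered set lies in one block, because it must admit the all-positive pattern. On a block, $\mathcal F$ consists of members of the extended $\mathcal H_q$ and at most one further function. Its VC dimension is thus at most $C_0\log_2k+1\le d$.

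Classifiers from other blocks are constant on block $q$. So the random pair in that block satisfies
$$\Delta_{\mathcal F}(\mathbb P,\mathbb Q)=\varepsilon\,\mathbf 1\{\xi_{h^*}=1\}.$$

**The contradiction.** Suppose an $\mathcal F$-valid loss of order $m$ has $L\ge\gamma>0$ whenever $\Delta\ge\varepsilon$. Then, in every block,
$$\xi_{h^*}L(\mathbb P,\mathbb Q)\ge\gamma\,\mathbf 1\{\xi_{h^*}=1\}.$$
By (6), $\Pr(\xi_{h^*}=1)\ge(1-\sqrt{\delta_q})/2$. Taking expectations and using (6) again,
$$\frac\gamma2\big(1-\sqrt{\delta_q}\big)\le\mathbb E\big[\xi_{h^*}L(\mathbb P,\mathbb Q)\big]=\mathbb E\big[\xi_{h^*}\ell(W)\big]\le\sqrt{\delta_q}.$$
Since $\delta_q\to0$ as $q\to\infty$, this is impossible. This proves Theorem 7(b). $\square$
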